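# On the Number of Shuffles Needed to Match Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) on a convex finite sum does not depend on how the objective is split into components, but shuffling gradient methods do. Their known non-smooth guarantees involve the Lipschitz constants of the $n$ components, which can exceed that of the objective by a factor of order $\sqrt n$. We determine the true cost of the splitting. Suppose the components are convex and bounded below, only their average is known to be $G$-Lipschitz, and the initial distance is at most $D$. If the data are shuffled $q$ times during $K$ epochs, the optimal last-iterate rate of the proximal shuffling gradient method is
$$
\Theta\left(\frac{GD}{\sqrt K}\,\min\{K,\log n\}^{2^{-q-1}}\right),
$$
with absolute constants. At high accuracy, Incremental Gradient, Shuffle Once and Random Reshuffle therefore need $\Theta(\log n)$, $\Theta(\sqrt{\log n})$ and $\Theta(1)$ times as many epochs as GD. The upper bounds allow any closed convex regularizer. The lower bounds cover every stepsize schedule and, for $q\ge1$, every choice of the $q$ permutations.

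## 1 Introduction

We consider the convex problem
$$
\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+\psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).
$$
In each of $K$ epochs, a shuffling gradient method takes one subgradient step on every component. Incremental Gradient (IG) keeps the given order of the components. Shuffle Once (SO) draws one random order and keeps it. Random Reshuffle (RR) draws a new order for each epoch.

Liu and Zhou (2024) proved that if $f_i$ is $G_i$-Lipschitz, then every order yields a last iterate with error $O(\bar GD/\sqrt K)$, where $\bar G=\frac1n\sum_iG_i$. They concluded that shuffling has the same sample complexity as GD.

That comparison charges GD the constant $\bar G$. However, GD only sees $f$, and its rate is $GD/\sqrt K$ with $G$ the Lipschitz constant of $f$ itself. The two constants can be far apart. For the absolute or hinge loss on a data matrix $A$ with unit rows, $\bar G=1$ while $G\le\|A\|_{\mathrm{op}}/\sqrt n$, which equals $1/\sqrt n$ for orthonormal rows. The guarantee for shuffling then asks for $n$ times as many epochs as GD needs.

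Liu and Zhou (2024, Remark 4.5) also point out that there are schemes between SO and RR, which reuse a permutation for many epochs before replacing it. Their bounds do not distinguish among these schemes. The two observations suggest the question of this paper:

> *Is shuffling as fast as GD no matter how the objective is split into convex losses? If that depends on reshuffling, how many shuffles are needed?*

### 1.1 Our Contributions

We answer the question up to absolute constants, for all $n$, all $K$ and any number of shuffles. Table 1 summarizes the results.

**Table 1.** Last-iterate error divided by $GD/\sqrt K$, in the worst case over all splittings of a $G$-Lipschitz $f$ into convex components that are bounded below. Here $\Lambda=\min\{K,\log n\}$. Earlier bounds are evaluated at $G_i\equiv\sqrt nG$.

| Scheme | Earlier upper bound | This paper | Theorems |
|---|---|---|---|
| IG, or worst-case orders | $O(\sqrt n)$ (Liu and Zhou, 2024) | $\Theta(\Lambda^{1/2})$ | 4.2, 4.5 |
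| SO | $\widetilde O(\min\{(nK)^{1/4},\sqrt n\})$ (Liu and Zhou, 2025) | $\Theta(\Lambda^{1/4})$ | 4.3, 4.6 |
| $q$ shuffles | no separate bound | $\Theta(\Lambda^{2^{-q-1}})$ | 4.3, 4.6 |
| RR | $\widetilde O(n^{1/4})$ (Liu and Zhou, 2025) | $\Theta(1)$ | 4.3, 4.6 |

The polynomial dependence on $n$ disappears for every order. A logarithmic loss remains, and each additional shuffle replaces this loss by its square root. In particular, IG, SO and RR have three different optimal rates.

## 2 Related Work

**Non-smooth components.** The rate $O(1/\sqrt K)$ for IG goes back to Nedić and Bertsekas (2001). Liu and Zhou (2024) established it for the last iterate, arbitrary orders and a general $\psi$. Shamir (2016) analyzed a single random pass for linear predictors. Koren et al. (2022) proved average-iterate bounds for RR and SO, together with lower bounds for constant stepsizes.

Liu and Zhou (2025) obtained the last-iterate rates
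$$
\widetilde O\left(\frac{\sqrt{\bar G\hat G}\,D}{n^{1/4}\sqrt K}\right)\ \text{for RR},\qquad \widetilde O\left(\min\left\{\frac{\sqrt{\bar G\hat G}\,D}{(nK)^{1/4}},\frac{\bar GD}{\sqrt K}\right\}\right)\ \text{for SO},
$$
where $\hat G^2=\frac1n\sum_iG_i^2$. Their algorithm agrees with the one studied here when $\psi=0$. These rates can beat GD, and hence our bounds, when the $G_i$ are comparable to $G$. For other splittings they lose the polynomial factors in Table 1.

Closest in motivation are the data-dependent bounds of Cai et al. (2023). Their non-smooth result concerns linear predictors and the average iterate. Its constant combines a norm of the whole data matrix with norms of individual mini-batches.

**Smooth components.** We do not treat this case. See Mishchenko et al. (2020), Cai and Diakonikolas (2024), Liu (2026), and the survey of Emmanouilidis (2026).

**Triangular truncation.** Keeping only the lower triangle of a matrix can increase its norm by a factor of order $\log n$ (Kwapień and Pełczyński, 1970). Oswald and Zhou (2015, 2017) used this fact for Kaczmarz and SOR iterations and studied the effect of random reordering. Our logarithm has the same origin, although general convex components have no associated matrix.

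**Techniques we borrow.** The passage to the last iterate follows Shamir and Zhang (2013) and Orabona (2020), with the linearly decaying stepsize of Zamani and Glineur (2023). Bassily et al. (2020) compared two subgradient trajectories through monotonicity, and showed that orthogonal drift at kinks makes the comparison tight. We use both ideas. Phases with shrinking stepsizes and a chain of comparators appear in the localization method of Feldman et al. (2020). Maxima over exponentially many directions (Feldman, 2016) and iterates that store their own history (Livni, 2024) are known devices in generalization lower bounds.

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$ and $(a)_+=\max\{a,0\}$. The norm is Euclidean and $\log$ has base $2$. The constants in $O$, $\Omega$ and $\Theta$ are absolute. The symbol $\nabla f_i(x)$ denotes a fixed selection from $\partial f_i(x)$. Throughout, $n\ge2$, $K\ge1$, $G,D>0$, and
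$$
\Lambda\triangleq K\wedge\log n,\qquad\theta_q\triangleq\Lambda^{2^{-q-1}}\quad(q\ge0).
$$

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and bounded below. The function $\psi$ is proper, closed and convex.

**Assumption 3.2.** The average $f$ is $G$-Lipschitz on $\mathbb R^d$.

**Assumption 3.3.** $F$ has a minimizer $x_*$ with $\|x_1-x_*\|\le D$. We write $F_*=F(x_*)$.

Nonnegative losses are bounded below. The purpose of this condition is to exclude large linear terms that cancel in the sum. Such terms leave $f$ unchanged but move the inner iterates arbitrarily far.

An *instance* consists of a dimension, functions, a subgradient selection and an initial point satisfying these assumptions.

## 4 Proximal Shuffling Gradient Method

We study the method of Mishchenko et al. (2022), in the general form used by Liu and Zhou (2024).

> **Algorithm 1.** Input: $x_1\in\operatorname{dom}\psi$ and stepsizes $\eta_1,\dots,\eta_K>0$.
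>
> For $k=1,\dots,K$:
> 1. Take a permutation $\sigma_k=(\sigma_k^1,\dots,\sigma_k^n)$ of $[n]$ and set $x_k^1=x_k$.
> 2. For $i=1,\dots,n$, set $x_k^{i+1}=x_k^i-\eta_k\nabla f_{\sigma_k^i}(x_k^i)$.
> 3. Set $x_{k+1}=\operatorname{argmin}_x\ n\psi(x)+\|x-x_k^{n+1}\|^2/(2\eta_k)$.
>
> Output $x_{K+1}$.

**Definition 4.1.** For $q\ge1$, a *$q$-shuffle scheme* partitions $[K]$ in advance into at most $q$ intervals and uses one independent uniform permutation on each interval. The $0$-shuffle scheme is IG with the order $1,\dots,n$.

Thus SO is the $1$-shuffle scheme, and RR is a $K$-shuffle scheme. All proofs are in the appendix.

### 4.1 Last-Iterate Convergence Rates

**Theorem 4.2.** There are stepsizes depending only on $n,K,G,D$ such that, for every instance and every sequence of permutations,
$$
F(x_{K+1})-F_*\le\frac{10\,GD\sqrt\Lambda}{\sqrt K}.
$$

For $K>\log n$, the stepsize is $\eta_k=\frac{D(K-k+1)}{5nGK^{3/2}\sqrt{\log n}}$. Hence no splitting and no order can cost more than $O(\log n)$ times the epochs in the guarantee for GD.

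**Theorem 4.3.** For every $q\ge1$, there are stepsizes and a partition of $[K]$ into at most $q$ intervals, depending only on $n,K,q,G,D$, with the following property. If each $\sigma_k$ is uniform conditionally on the permutations of all earlier intervals, then every instance satisfies
$$
\mathbb E[F(x_{K+1})-F_*]=O\left(\frac{GD\,\theta_q}{\sqrt K}\right).
$$

The condition holds for the $q$-shuffle scheme on this partition. For $q=1$, it holds whenever each $\sigma_k$ is uniform, whatever the dependence between epochs. For RR it holds with every $q$, and taking $q=K$ gives the rate $O(GD/\sqrt K)$.

**Remark 4.4.** If $\bar G\ge G$ is also known, $\log n$ can be replaced by $\log(2\bar G/G)$ in both theorems, up to absolute constants (see Lemma C.2). The resulting bounds are always $O(\bar GD/\sqrt K)$.

### 4.2 Matching Lower Bounds

**Theorem 4.5.** For any stepsizes, there is an instance with $\psi=0$ on which IG satisfies
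$$
F(x_{K+1})-F_*=\Omega\left(\frac{GD\sqrt\Lambda}{\sqrt K}\right).
$$
If $\Lambda\ge4$, one can take $d\le n$ and hinge losses $f_i(x)=(c_i+\langle a_i,x\rangle)_+$, and the bound holds for every subgradient selection.

In Theorem 4.5 the instance is adapted to the order. In the next result the instance comes first, and the orders may be chosen with full knowledge of it.

**Theorem 4.6.** Fix $q\ge1$, any stepsizes, and any partition of $[K]$ into at most $q$ intervals. There is an instance with $\psi=0$ such that **every** sequence of permutations that is constant on each interval gives
$$
F(x_{K+1})-F_*=\Omega\left(\frac{GD\,\theta_q}{\sqrt K}\right).
$$

In the worst case, then, the best fixed order is no better than a random one. The four theorems combine as follows.

**Corollary 4.7.** For all $n\ge2$, $K\ge1$ and $q\ge0$,
$$
\inf_{\substack{\text{stepsizes}\\ q\text{-shuffle schemes}}}\ \sup_{\text{instances}}\ \mathbb E[F(x_{K+1})-F_*]=\Theta\left(\frac{GD}{\sqrt K}\,(K\wedge\log n)^{2^{-q-1}}\right).
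$$

The formula has three consequences.

- **High accuracy.** For small $\epsilon$, reaching error $\epsilon$ takes $\Theta((\log n)^{2^{-q}}G^2D^2/\epsilon^2)$ epochs.
- **Rates uniform in $n$.** The best such rate is $GD/\sqrt K$ for RR and $GD/K^{1/4}$ for SO. For IG it is $GD$, so no number of epochs independent of $n$ guarantees a small error.
- **Matching GD.** A scheme is within a constant factor of GD exactly when $q\ge\log\log(2\Lambda)-O(1)$. For $K\ge\log n$, this is about $\log\log\log n$ shuffles, however long the run.

## 5 Proof Idea

This section is an informal guide. Take $G=D=1$ and $K\ge\log n$, and let $\gamma=n\eta$ be the stepsize per epoch.

An epoch differs from a GD step through a triangular sum $\sum_{j<i}\langle a_i,g_j\rangle$, where $a_i$ and $g_i$ are subgradients of $f_{\sigma^i}/n$ at different points. Let $r(S)$ be the largest norm of a signed sum of such subgradients over a set $S$ of components. The basic observation is that $r(S)^2$ is superadditive and $r([n])\le2$. A dyadic decomposition then bounds every triangular sum by $O(\log n)$.

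If the order is uniform and the $a_i$ are fixed before it is drawn, the expected sum is $O(1)$, even when the $g_j$ are chosen afterwards. For SO this does not control function values, since those require $a_i$ taken at the current iterate, which depends on the order. It does control the *distance* to the deterministic GD trajectory, on which the $a_i$ can be taken instead.

After $\Theta(K)$ epochs, SO is therefore within distance $R\approx\gamma\sqrt K$ of a point whose error is about $1/(R\sqrt K)$. A second phase uses the bound for arbitrary orders from distance $R$, and adds $R\sqrt{\log n/K}$. Balancing the two terms gives $(\log n)^{1/4}/\sqrt K$. Every fresh permutation lets us repeat this reduction once.

The lower bound shows that both terms are real. Steps at kinks move the iterate a distance $R$ into a subspace attached to the current permutation. Within each epoch, the inner iterates then travel around a closed polygon. On that polygon, the loss terms that would pull the iterate back are lowered by about $\gamma\log n$ and become inactive. The displacement can only be repaired with very small steps or under a different order. A different order creates a new displacement in its own subspace, which gives the same recursion as the upper bound.

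## 6 Limitation

The lower bounds concern the last iterate of Algorithm 1, with stepsizes that are fixed in advance and constant within each epoch. Theorem 4.6 counts changes of order, so it gives only the basic bound $\Omega(GD/\sqrt K)$ for schemes that alternate frequently between a few permutations. Its instance has factorial dimension and uses a specific subgradient selection. We do not know whether SO suffers the same loss for linear predictors or in polynomial dimension. Finally, our schedules require $G$, $D$ and $K$, and we have not optimized the constants.

## A Proofs of the Theorems

The lemmas used here are proved in Appendices B and C.

### A.1 Upper Bounds

**Proof of Theorem 4.2.** Apply Lemma B.3 with $N=K$, $R=D$ and $z=x_*$. ∎

**Proof of Theorem 4.3.** Let $Q=q\wedge\lfloor\frac12\log K\rfloor$ and $\theta=\theta_Q$. If $Q<q$, then $2^{Q+1}>\sqrt K$, so $\theta\le K^{1/\sqrt K}\le e^{2/e}<3$. Thus $\theta\le3\theta_q$ in all cases.

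Run $Q$ phases of lengths $N_j=\lfloor4^{-j}K\rfloor\ge4^{-j}K/2$, followed by a final phase with the remaining $N\ge2K/3$ epochs. The intervals of the partition are the phases, except that the final phase is merged with phase $Q$ when $Q\ge1$. Put
$$
R_j=4^{-j}\theta^{1-2^j}D,\qquad0\le j\le Q.
$$
Phase $j$ uses the stepsizes of Lemma B.4 with parameters $(N_j,R_j)$. The final phase uses those of Lemma B.3 with $(N,R_Q)$.

Let $X_j$ be the iterate at the end of phase $j$, and set $X_0=x_1$ and $z_0=x_*$. Condition on the phases before $j$. Lemma B.4 gives a point $z_j$, determined by $X_{j-1}$, such that
$$
\mathbb E\|X_j-z_j\|^2\le R_j^2,\qquad F(z_j)-F(z_{j-1})\le\frac{6G}{\sqrt{N_j}}\left(R_j+\frac{\|X_{j-1}-z_{j-1}\|^2}{R_j}\right).
$$
The first inequality also holds for $j=0$. Since $R_{j-1}^2/R_j=16\cdot4^{-j}\theta D$ and $R_j\le4^{-j}\theta D$,
$$
\mathbb E[F(z_Q)-F_*]\le\sum_{j=1}^Q\frac{6\sqrt2\,2^jG}{\sqrt K}\cdot17\cdot4^{-j}\theta D\le\frac{145\,GD\theta}{\sqrt K}.
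$$
Lemma B.3 holds for every realization, so we may apply it to the final phase with $z=z_Q$. Using $\sqrt\Lambda=\theta^{2^Q}$,
$$
\mathbb E[F(x_{K+1})-F(z_Q)]\le10\,GR_Q\sqrt{\Lambda/N}\le\frac{13\,GD\theta}{\sqrt K}.
$$
Adding the two bounds finishes the proof. ∎

### A.2 Lower Bounds

All instances in this subsection have $\psi=0$ and $x_*=0$. We begin with three preparations.

**Scaling.** Replace $f_i(x)$ by $\alpha f_i(x/\beta)$, $x_1$ by $\beta x_1$, and $\eta_k$ by $\beta^2\eta_k/\alpha$. This multiplies $G$, $D$ and the error by $\alpha/\beta$, $\beta$ and $\alpha$, respectively. Since the stepsizes are arbitrary, we may assume
$$
G=4/\sqrt n,\qquad D=\sqrt n.
$$
The goal is then an error of $\Omega(\theta_q/\sqrt K)$. We will often use the following consequence of subadditivity and Cauchy–Schwarz:
$$
f_i\ge0\text{ sublinear and }\sum_if_i(x)^2\le c^2\|x\|^2\quad\Longrightarrow\quad f\text{ is }\tfrac{c}{\sqrt n}\text{-Lipschitz}.\tag{1}
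$$

**The case $\theta_q<2$.** We use $n$ copies of the classical example of Nemirovski and Yudin (1983). On $\mathbb R^{n\times(K+1)}$, let $f_i(x)=(\max_tx_{i,t})_+$, and start with all coordinates equal to $(K+1)^{-1/2}$. Then (1) holds with $c=1$, and $\|x_1\|=\sqrt n$. Select coordinate vectors as subgradients along the run. Each $f_i$ is queried $K$ times, so one coordinate in every row never changes. Hence $f(x_{K+1})\ge(K+1)^{-1/2}$ for all orders, which proves both theorems when $\theta_q<2$.

**Subgradient rules with memory.** Suppose $f$ is $(3/\sqrt n)$-Lipschitz and subgradients are chosen by a rule that depends on the indices processed so far. Such a rule can be turned into a fixed selection.

Append variables $\xi\in\mathbb R^{n\times nK}$, initially zero, and add $(\max_t\xi_{i,t})_+$ to $f_i$. By (1), the Lipschitz constant of $f$ grows by at most $1/\sqrt n$. If step $t$ of the run processes index $i$, return $e_{i,t}$ for the new term. This is a subgradient because $\xi\le0$ and $\xi_{i,t}=0$.

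The new term vanishes along the run, and the negative coordinates of $\xi$ list all earlier indices with their times. Different histories thus have different query points. The rule is therefore a function of $i$ and the query point, and we extend it by arbitrary subgradients to all other points.

**Proof of Theorem 4.5.** We may assume $\theta_0\ge2$, that is, $\Lambda\ge4$. Then $n\ge16$ and $m=\lfloor n/10\rfloor\ge n/20$. Define $b_1,\dots,b_{2m}\in\mathbb R^m$ by
$$
(b_j)_p=\frac1{m+p-j+1/2}.
$$
The numbers $1/(t+1/2)$, $t\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm ie^{-\mathrm i\varphi/2}$ on $(0,2\pi)$. So the matrix with columns $b_j$ has operator norm at most $\pi$ (Hilbert's inequality). Its triangular sums satisfy
$$
h_p\triangleq\sum_{j\le m+p}(b_j)_p=\sum_{t=0}^{m+p-1}\frac1{t+1/2}\ge h_1\ge\max\{2,\ln(2m+3)\}.
$$
Set $\lambda=\sqrt{1\wedge(h_1/K)}$, so that $\lambda=\Omega(\sqrt{\Lambda/K})$. Fix $M>\pi^2n\sum_k\eta_k$.

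*The instance.* The variables are $(u,v)\in\mathbb R\times\mathbb R^m$, starting from $(\sqrt n,0)$. First for $\varepsilon=1$ and then for $\varepsilon=-1$, list the following $5m$ components.

1. List the *carriers* $(M+\varepsilon\langle b_j,v\rangle)_+$ for $j=1,\dots,2m$. Directly after carrier $j=m+p$, insert the *probe* $(\lambda u/\sqrt n+\varepsilon v_p)_+$.
2. List the carriers $(M-\varepsilon\langle b_j,v\rangle)_+$ for $j=1,\dots,2m$.

The remaining components are zero. Every subgradient of $nf$ has norm at most $2\pi\sqrt{2m}+\sqrt m+2m/\sqrt n\le4\sqrt n$. Pairing components with opposite signs shows that the origin is a minimizer and that
$$
f(u,v)-F_*\ge\frac{2m}n\cdot\frac{\lambda u}{\sqrt n}.\tag{2}
$$

*The trajectory.* Throughout the run $\|v\|\le\pi n\sum_k\eta_k$, so the carriers remain in their linear region. Their steps therefore cancel over each group of $5m$ components.

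Let $\tilde v$ be the total displacement of $v$ caused by probes so far. When probe $(\varepsilon,p)$ is processed in epoch $k$, we have $\varepsilon v_p=\varepsilon\tilde v_p-\eta_kh_p$. Since $u$ never increases, this probe can move the iterate only if
$$
\lambda+\varepsilon\tilde v_p\ge\eta_kh_p.\tag{3}
$$
In that case $\varepsilon\tilde v_p$ decreases by at most $\eta_k$, so it remains at least $\eta_k(h_p-1)-\lambda\ge-\lambda$. By induction, $|\tilde v_p|\le\lambda$ at all times.

Now (3) shows that probes act only in epochs with $\eta_k\le2\lambda/h_1$. The total decrease of $u$ is therefore at most
$$
K\cdot2m\cdot\frac{2\lambda}{h_1}\cdot\frac\lambda{\sqrt n}\le0.4\sqrt n.
$$
By (2), the final error is at least $0.06\lambda$. ∎

**Proof of Theorem 4.6.** Since $\theta_q$ is non-increasing in $q$, we may assume that there are exactly $q$ intervals. We may also assume $\theta\triangleq\theta_q\ge2$, so $n\ge2^{16}$.

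Let $S_j$ be the sum of the stepsizes in intervals $j,\dots,q$, with $S_{q+1}=0$. Define
$$
\rho_j=\theta^{1-2^j},\qquad T_j=\rho_j\sqrt K,\qquad\lambda_j=\frac{\theta^{2^j}}{16\sqrt K}.
$$
For $0\le j\le q$,
$$
\lambda_j\rho_j=\frac\theta{16\sqrt K},\qquad\lambda_jT_{j+1}=\frac{\rho_j}{16},\qquad\lambda_j\le\frac1{16}\sqrt{\frac\Lambda K}.\tag{4}
$$

*Case 1: $S_1\le T_1$.* On $\mathbb R$, take $f_i(x)=\lambda_0|x|/\sqrt n$ and $x_1=\sqrt n$. The iterate moves by at most $\sqrt n\lambda_0S_1\le\sqrt n/16$. The error is thus at least $\frac{15}{16}\lambda_0=\Omega(\theta/\sqrt K)$.

Otherwise, let $j\in[q]$ be the largest index with $S_j>T_j$, and let $k_0$ be the first epoch of interval $j$. Then
$$
S_{j+1}\le T_{j+1}\le T_j/4<S_j/4.\tag{5}
$$
The two remaining cases use rules with memory.

*Case 2: $\eta_{k_0}>S_j/4$.* On $\mathbb R^n$, take $f_i(x)=(\langle e_i,x\rangle)_++\|x\|/(8\sqrt n)$ and start at the origin. By (1), $f$ is $\frac9{8\sqrt n}$-Lipschitz. For the first term, return $e_i$ in epoch $k_0$ and $0$ in all other epochs. For the second term, return its gradient, or $0$ at the origin.

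The steps on the first term add up to a vector of norm $\sqrt n\eta_{k_0}$. The steps on the second term are radial and have total length at most $\sqrt nS_j/8<\sqrt n\eta_{k_0}/2$.

No radial step crosses the origin. During epoch $k_0$, this is because every nonzero iterate has norm at least $\eta_{k_0}$. Afterwards it follows from the bound on the total length. Thus coordinates stay zero until they are processed in epoch $k_0$ and stay nonpositive afterwards, so the rule is valid.

The final norm is at least $\sqrt n\eta_{k_0}/2$, which gives
$$
f(x_{K+1})\ge\frac{\eta_{k_0}}{16}\ge\frac{T_q}{64}=\frac\theta{64}\sqrt{\frac K\Lambda}\ge\frac\theta{64\sqrt K}.
$$

*Case 3: $\eta_{k_0}\le S_j/4$.* Take $E$, $\phi_1,\dots,\phi_n$ and $s$ from Lemma B.5 with $\lambda=\lambda_j$, which is allowed by (4). Use one orthogonal copy of $E$ for each permutation $\tau$ of $[n]$, and write $x=(x^{(\tau)})_\tau$. Let $p(\tau,i)$ be the position of $i$ in $\tau$, and define
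$$
f_i(x)=\max_\tau\phi_{p(\tau,i)}(x^{(\tau)}),\qquad x_1=0.
$$
The number of copies does not affect the Lipschitz bound, because
$$
\sum_if_i(x)^2\le\sum_\tau\sum_p\phi_p(x^{(\tau)})^2\le5\|x\|^2.
$$
By (1), $f$ is $\sqrt{5/n}$-Lipschitz. If $x$ is supported on copy $\tau$, then $\tau$ attains the maximum for every $i$. Subgradients of $\phi_{p(\tau,i)}$, placed in that copy, are then subgradients of $f_i$.

Return $0$ through the end of epoch $k_0$. At that time the rule knows $\tau=\sigma_{k_0}$, which is the order for the rest of interval $j$. From then on, apply the rule of Lemma B.5(b) in copy $\tau$.

By (5) and the case assumption, the remaining stepsizes of interval $j$ sum to at least $S_j/2>T_j/2$. By Cauchy–Schwarz, their squares sum to at least $\rho_j^2/4$. The later intervals satisfy $\lambda_jS_{j+1}\le\rho_j/16$ by (4) and (5). Lemma B.5 now yields
$$
f(x_{K+1})\ge\frac{\lambda_j}6\left(\frac{\rho_j}{\sqrt8}-\frac{\rho_j}{16}\right)\ge\frac{\lambda_j\rho_j}{24}=\frac\theta{384\sqrt K}.
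$$

In all three cases the instance does not depend on the permutations used. ∎

## B Theoretical Analysis

### B.1 Core Lemmas

Write $\gamma_k=n\eta_k$. Our first lemma starts from the same decomposition as Lemma D.1 of Liu and Zhou (2024), but estimates the residual as a whole.

**Lemma B.1.** For every epoch $k$, every order and every $z\in\operatorname{dom}\psi$,
$$
F(x_{k+1})-F(z)\le\frac{\|x_k-z\|^2-\|x_{k+1}-z\|^2}{2\gamma_k}+B\gamma_k\tag{6}
$$
with $B=12G^2\log n$. Moreover,
$$
F(x_{k+1})-F(z)\le\frac{\|x_k-z\|^2}{2\gamma_k}+2G^2\gamma_k.\tag{7}
$$
Proximal GD with stepsizes $\gamma_k$ satisfies (6) with $B=2G^2$.

*Proof.* Drop the index $k$ and write $x^+=x_{k+1}$. Let
$$
g_i=\tfrac1n\nabla f_{\sigma^i}(x^i),\qquad a_i=\tfrac1n\nabla f_{\sigma^i}(x^+),\qquad g=\sum_ig_i,\qquad a=\sum_ia_i.
$$
Lemma C.1 gives $\|a\|,\|g\|\le G$. Since $(x-x^+)/\gamma-g\in\partial\psi(x^+)$,
$$
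\psi(x^+)-\psi(z)\le\frac{\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2}{2\gamma}-\langle g,x^+-z\rangle.\tag{8}
$$
Adding $f(x^+)-f(z)\le G\|x^+-z\|$ and using $2Gt-t^2/(2\gamma)\le2G^2\gamma$ proves (7).

Next, apply the subgradient inequality to each component at $x^+$ and at $x^i$:
$$
f(x^+)-f(z)\le\sum_i\left(\langle a_i,x^+-x^i\rangle+\langle g_i,x^i-z\rangle\right)=\langle g,x^+-z\rangle+\sum_i\langle a_i-g_i,x^+-x^i\rangle.
$$
Substitute $x^i=x-\gamma\sum_{j<i}g_j$ and add (8). Because $\langle a-g,x^+-x\rangle-\|x^+-x\|^2/(2\gamma)\le2G^2\gamma$, inequality (6) holds with $B$ replaced by
$$
2G^2+\sum_{j<i}\langle a_i,g_j\rangle-\sum_{j<i}\langle g_i,g_j\rangle.
$$
Lemma C.1(b), applied to singletons, gives
$$
-\sum_{j<i}\langle g_i,g_j\rangle=\frac12\sum_i\|g_i\|^2-\frac12\|g\|^2\le2G^2.\tag{9}
$$
With Lemma C.2, the total is at most $(10+2\log n)G^2\le12G^2\log n$.

For proximal GD, repeat the computation with the single component $f$. The double sums are then empty. ∎

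The next lemma is known (see Section 2). We include a proof for completeness.

**Lemma B.2.** Suppose $x_1,\dots,x_{N+1}\in\operatorname{dom}\psi$ satisfy (6) for all $k\in[N]$ and $z\in\operatorname{dom}\psi$, with $\gamma_k=\gamma(N-k+1)/N$. Then
$$
F(x_{N+1})-F(z)\le\frac{\|x_1-z\|^2}{\gamma N}+2B\gamma.
$$

*Proof.* Let $\Gamma_k=\sum_{\ell=k}^N\gamma_\ell$, and define
$$
M_k=\frac1{\Gamma_k}\sum_{\ell=k}^N\gamma_\ell\left(F(x_{\ell+1})-B\gamma_\ell\right),\qquad M_{N+1}=F(x_{N+1}).
$$
Multiplying (6) by the stepsize and summing from $k$ to $N$ gives $M_k\le F(z)+\|x_k-z\|^2/(2\Gamma_k)$. In particular, $M_k\le F(x_k)$. Hence
$$
\Gamma_kM_k=\gamma_kF(x_{k+1})-B\gamma_k^2+\Gamma_{k+1}M_{k+1}\ge\Gamma_kM_{k+1}-B\gamma_k^2.
$$
It follows that $M_{N+1}\le M_1+B\sum_k\gamma_k^2/\Gamma_k$. To conclude, use $\Gamma_1\ge\gamma N/2$ and $\gamma_k^2/\Gamma_k\le2\gamma/N$. ∎

### B.2 One Phase

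**Lemma B.3 (arbitrary orders).** For $N\ge1$ and $R>0$, there are stepsizes depending only on $n,N,G,R$ such that, for all orders and all $x_1,z\in\operatorname{dom}\psi$,
$$
F(x_{N+1})-F(z)\le5G\sqrt{\frac{N\wedge\log n}N}\left(R+\frac{\|x_1-z\|^2}R\right).
$$

*Proof.* If $N>\log n$, apply Lemmas B.1 and B.2 with $\gamma=R/(5G\sqrt{N\log n})$.

Otherwise, take $\gamma_1=R/G$ and $\gamma_k=R/(GN)$ for $k\ge2$. Use (7) with comparator $z$ in the first epoch and with comparator $x_k$ in each later epoch $k$. The sum of these bounds is at most $G\|x_1-z\|^2/(2R)+4GR$. ∎

The next lemma shows that random orders keep the iterate close to GD, with no logarithmic loss.

**Lemma B.4 (uniform orders).** Let $x_1$ be deterministic, and let each of $\sigma_1,\dots,\sigma_N$ be uniform, with any joint law. Take $\gamma_k=\gamma(N-k+1)/N$ with $\gamma=R/(6G\sqrt N)$. There is a deterministic $y\in\operatorname{dom}\psi$ such that $\mathbb E\|x_{N+1}-y\|^2\le R^2$ and, for all $z\in\operatorname{dom}\psi$,
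$$
F(y)-F(z)\le\frac{6G}{\sqrt N}\left(R+\frac{\|x_1-z\|^2}R\right).
$$

*Proof.* Run proximal GD from $y_1=x_1$ with stepsizes $\gamma_k$ and subgradients $\frac1n\sum_i\nabla f_i(y_k)$. Set $y=y_{N+1}$. The bound on $F(y)$ follows from Lemma B.2 with $B=2G^2$.

Fix $k$. Let $a_i=\frac1n\nabla f_i(y_k)$, which is deterministic, and let $g_i=\frac1n\nabla f_{\sigma_k^i}(x_k^i)$. Denote their sums by $a$ and $g$. The proximal map is nonexpansive and $\|a-g\|\le2G$, so
$$
\|x_{k+1}-y_{k+1}\|^2\le\|x_k-y_k\|^2+2\gamma_k\langle a-g,x_k-y_k\rangle+4G^2\gamma_k^2.
$$
Monotonicity of subdifferentials gives $\langle a_{\sigma_k^i}-g_i,x_k^i-y_k\rangle\le0$. Therefore
$$
\langle a-g,x_k-y_k\rangle\le\sum_i\langle a_{\sigma_k^i}-g_i,x_k-x_k^i\rangle=\gamma_k\sum_{j<i}\langle a_{\sigma_k^i}-g_i,g_j\rangle\le\gamma_k\left(Z(\sigma_k)+2G^2\right).
$$
Here we used (9), and $Z$ is defined in Lemma C.3.

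The variable $Z(\sigma_k)$ is a deterministic function of $\sigma_k$ alone. Its mean is thus at most $12G^2$, even if $x_k$ depends on $\sigma_k$. Summing over $k$,
$$
\mathbb E\|x_{N+1}-y\|^2\le32G^2\sum_k\gamma_k^2\le R^2.\qquad∎
$$

### B.3 The Hard Components

**Lemma B.5.** Let $n\ge12$ and $0<\lambda\le\frac1{16}\sqrt{\Lambda/K}$. There are a Euclidean space $E$, a seminorm $s$ on $E$, and nonnegative sublinear functions $\phi_1,\dots,\phi_n$ on $E$ with the following properties.

**(a)** For all $x\in E$, we have $\sum_p\phi_p(x)^2\le5\|x\|^2$ and $\frac1n\sum_p\phi_p(x)\ge\lambda s(x)/6$.

**(b)** Start at $0$ and run $N\le K$ epochs in the order $1,\dots,n$, with stepsizes $\eta_1,\dots,\eta_N$. Continue with epochs in arbitrary orders whose stepsizes sum to $S$. Suppose that
$$
s_0\triangleq\Big(\frac12\sum_{k\le N}\eta_k^2\Big)^{1/2}-\lambda S>0.
$$
Then subgradients can be chosen, using only $N$, the stepsizes and the indices processed so far, so that the final point has $s\ge s_0$.

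*Proof.* Let $m=4\lfloor n/12\rfloor$, so that $n/6\le m\le n/3$. On $\mathbb C^m$, write $(v,u)=\sum_tv_t\bar u_t$ and use the real inner product $\operatorname{Re}(v,u)$. Take the vectors $c_p,d_p,u_p$ and the number $h$ from Lemma C.4.

With $\ell=m/4$, we have $\log n\le\log(24\ell)\le8\sum_{t\le\ell}1/t\le64h$. Consequently,
$$
\lambda^2\le\frac14,\qquad\lambda^2\le\frac h{4K}.\tag{10}
$$

Let $E=\mathbb C^m\times\mathbb R^{K\times m}$, with points $(v,w)$, and let $s=\|w\|/\sqrt m$. For $p\in[m]$, define
$$
\begin{aligned}
\phi_p&=|(v,u_p)|+\big(\max_kw_{k,p}\big)_+,\\
\phi_{m+p}&=\max\{0,\ \operatorname{Re}(v,d_p)+\lambda s,\ \operatorname{Im}(v,d_p)\},\\
\phi_{2m+p}&=|(v,u_p)|.
\end{aligned}
$$
All remaining components are zero.

*Part (a).* By Lemma C.4, the squares in the three groups sum to at most $2\|v\|^2+2\|w\|^2$, $2\|v\|^2+2\lambda^2\|w\|^2$ and $\|v\|^2$, respectively. Also, $\sum_pd_p=0$ implies $\sum_p\phi_{m+p}\ge m\lambda s$.

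*Part (b), the first $N$ epochs.* We maintain the following invariant at the start of epoch $k$: $v=0$, $w\le0$, and rows $k,\dots,K$ of $w$ vanish. Write $\eta=\eta_k$ and $\hat s=\sqrt{s^2+\eta^2}$, where $s$ is evaluated at the start of the epoch. Choose
$$
\zeta=\mathrm i\ \text{ if }\lambda\hat s\le\eta h,\qquad\zeta=1\ \text{ otherwise}.
$$

*First group.* Before step $p$, we have $v=-\eta\zeta\sum_{t<p}u_t$. Hence $(v,u_p)=0$, and $(\zeta u_p,e_{k,p})$ is a subgradient of $\phi_p$. We select it. After these $m$ steps, $v=-\eta\zeta c_1$ and $s=\hat s$.

*Second group.* We show by induction that $v=-\eta\zeta c_p$ before step $m+p$. At such a point, $(v,d_p)=\eta\zeta(\frac14+\mathrm ih)$.

- If $\zeta=\mathrm i$, the three entries of the maximum are $0$, $\lambda\hat s-\eta h\le0$ and $\eta/4$. The third is largest, and its gradient is $(\mathrm id_p,0)$. So $w$ does not move.
- If $\zeta=1$, the entries are $0$, $\eta/4+\lambda s$ and $\eta h$. We select the gradient of the second. Its $v$-part is $d_p$, and it shrinks $w$ radially, lowering $s$ by $\lambda\eta/m$. During all $m$ steps,
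$$
\lambda s\ge\lambda\hat s-\lambda^2\eta>\eta(h-\lambda^2).
$$
By (10), $s$ stays positive and the second entry stays largest.

In both cases $v$ moves to $-\eta\zeta(c_p+d_p)=-\eta\zeta c_{p+1}$. The group therefore ends with $v=-\eta\zeta c_1$.

*Third group.* Before step $2m+p$, we have $v=-\eta\zeta\sum_{t\ge p}u_t$, where $(-\zeta u_p,0)$ is a subgradient. These steps return $v$ to $0$, which restores the invariant.

If $\zeta=\mathrm i$, the epoch ends with $s=\hat s$. If $\zeta=1$, then $\eta<\lambda\hat s/h$, and the epoch ends with
$$
s=\hat s-\lambda\eta\ge\left(1-\frac{\lambda^2}h\right)\hat s\ge\left(1-\frac1{4K}\right)\hat s.
$$
Thus each epoch replaces $s^2$ by at least $(1-\frac1{2K})(s^2+\eta_k^2)$. Since $(1-\frac1{2K})^K\ge\frac12$, after $N$ epochs we have $s^2\ge\frac12\sum_{k\le N}\eta_k^2$.

*Part (b), the later epochs.* Select $0$ for the terms $(\max_kw_{k,p})_+$, which is valid while $w\le0$. Select any subgradients for all other terms. Only the $m$ components of the second group can now change $w$. Each of them shrinks $w$ radially and lowers $s$ by at most $\lambda\eta_k/m$. The total decrease is at most $\lambda S$. Since $s_0>0$, the vector $w$ never crosses the origin, so $w\le0$ persists and the final value of $s$ is at least $s_0$. ∎

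## C Technical Lemmas

Let $C_i$ be the set of vectors $g$ for which $x\mapsto f_i(x)/n-\langle g,x\rangle$ is bounded below. It contains every subgradient of $f_i/n$. By Assumption 3.1, it also contains $0$. For $S\subseteq[n]$, define
$$
r(S)=\sup\Big\{\Big\|\sum_{i\in S}\varepsilon_ig_i\Big\|:\ g_i\in C_i,\ \varepsilon_i\in\{-1,1\}\Big\}.
$$

**Lemma C.1.**

**(a)** If $g_i\in C_i$ for all $i$, then $\|\sum_ig_i\|\le G$.

**(b)** If $S_1,\dots,S_\ell$ are disjoint, then $\sum_tr(S_t)^2\le4G^2$.

*Proof.* (a) Let $g=\sum_ig_i$. The function $f-\langle g,\cdot\rangle$ is bounded below. For $t>0$, its value at $tg$ is at most $f(0)+t\|g\|(G-\|g\|)$. Letting $t\to\infty$ gives $\|g\|\le G$.

(b) Since $0\in C_i$, part (a) applies separately to the positive and the negative terms of a signed sum. Hence $r(S)\le2G$ for every $S$. If $u$ and $v$ are signed sums over disjoint sets $S$ and $T$, then both $u+v$ and $u-v$ are signed sums over $S\cup T$. The parallelogram law gives $r(S)^2+r(T)^2\le r(S\cup T)^2$, and induction completes the proof. ∎

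**Lemma C.2.** Let $W=\sum_ir(\{i\})$. For every permutation $\sigma$, all $a_i,g_i\in C_{\sigma^i}$ and every integer $J\ge0$,
$$
\sum_{j<i}\langle a_i,g_j\rangle\le2JG^2+2^{-J}W^2.
$$
In particular, the sum is at most $(2\log n+6)G^2$. If $\bar G\ge G$, it is also $O(G^2\log(2\bar G/G))$.

*Proof.* Relabel so that $\sigma$ is the identity, and discard indices with $r(\{i\})=0$. Place index $i$ at $t_i=\sum_{j<i}r(\{j\})\in[0,W)$. Bisect $[0,W)$ recursively to depth $J$.

Consider one bisection, with index sets $I'$ on the left and $I''$ on the right. The pairs that it separates contribute
$$
\Big\langle\sum_{i\in I''}a_i,\sum_{j\in I'}g_j\Big\rangle\le\frac{r(I')^2+r(I'')^2}2.
$$
The sets at a given depth are disjoint, so each depth contributes at most $2G^2$ by Lemma C.1(b).

Every remaining pair lies in a common interval of length $2^{-J}W$. For fixed $i$, the earlier indices in its interval satisfy $\sum_jr(\{j\})\le2^{-J}W$. These pairs contribute at most $2^{-J}W^2$ in total, which proves the main inequality.

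By Lemma C.1(b) and Cauchy–Schwarz, $W^2\le4nG^2$, so $J=\lceil\log n\rceil$ gives the second claim. For the third, use $r(\{i\})\le G_i/n$ and $J=\lceil2\log(\bar G/G)\rceil$. ∎

**Lemma C.3.** Fix $a_i\in C_i$ for $i\in[n]$, and define
$$
Z(\sigma)=\sup\Big\{\sum_{j<i}\langle a_{\sigma^i},g_j\rangle:\ g_j\in C_{\sigma^j}\text{ for all }j\Big\}.
$$
If $\sigma$ is uniform, then $\mathbb EZ(\sigma)\le12G^2$.

*Proof.* Let $H_i(u)=\sup_{g\in C_i}\langle g,u\rangle$, $P_j=\{\sigma^1,\dots,\sigma^j\}$ and $U_j=\sum_{i\notin P_j}a_i$. Then $Z=\sum_jH_{\sigma^j}(U_j)$ and $\|U_j\|\le2G$.

Given the set $P_j$, the vector $U_j$ is fixed and $\sigma^j$ is uniform on $P_j$. Thus
$$
\mathbb E\left[H_{\sigma^j}(U_j)\mid P_j\right]=\frac1j\sum_{i\in P_j}H_i(U_j)\le\frac{2G\,r(P_j)}j.
$$
The permutation contains $\lfloor n/j\rfloor\ge n/(2j)$ disjoint blocks, each distributed as $P_j$. Lemma C.1(b) therefore gives $\mathbb E\,r(P_j)^2\le8jG^2/n$. By Jensen's inequality,
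$$
\mathbb EZ\le\frac{4\sqrt2\,G^2}{\sqrt n}\sum_{j=1}^n\frac1{\sqrt j}\le8\sqrt2\,G^2\le12G^2.\qquad∎
$$

The last lemma constructs the closed polygon used in Lemma B.5.

**Lemma C.4.** Let $m$ be a positive multiple of $4$. There are a number $h\ge\frac18\sum_{t=1}^{m/4}\frac1t$ and vectors $c_p,d_p,u_p\in\mathbb C^m$ with the following properties.

1. $c_{p+1}=c_p+d_p$ for $p\in[m]$, and $c_{m+1}=c_1$.
2. $(c_p,d_p)=-\frac14-\mathrm ih$ for $p\in[m]$.
3. $(u_p,u_t)=0$ for $p\ne t$, and $\sum_{p=1}^mu_p=c_1$.
4. For all $v$, both $\sum_{p=1}^m|(v,d_p)|^2$ and $\sum_{p=1}^m|(v,u_p)|^2$ are at most $\|v\|^2$.

*Proof.* Let $\omega=e^{2\pi\mathrm i/m}$. For $1\le t\le m/2$, set
$$
(d_p)_t=\frac{\omega^{pt}}{\sqrt m},\qquad(c_p)_t=\frac{\omega^{pt}}{\sqrt m\,(\omega^t-1)},
$$
and let the other coordinates be zero. Property 1 is immediate. The $d_p$ are projections of the orthonormal Fourier basis, so they satisfy property 4.

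The identity $\frac1{\omega^t-1}=-\frac12-\frac{\mathrm i}2\cot\frac{\pi t}m$ gives property 2 with
$$
h=\frac1{2m}\sum_{t=1}^{m/2}\cot\frac{\pi t}m.
$$
All terms are nonnegative, and $\cot\varphi\ge\pi/(4\varphi)$ on $(0,\pi/4]$. This proves the lower bound on $h$.

Finally, $|\omega^t-1|\ge4t/m$ for $t\le m/2$, so $\|c_1\|^2\le\frac m{16}\sum_tt^{-2}\le m$. Choose a unitary $U$ that maps $(1,\dots,1)/\sqrt m$ to $c_1/\|c_1\|$, and set $u_p=(\|c_1\|/\sqrt m)\,Ue_p$. These vectors are orthogonal, have norm at most $1$, and sum to $c_1$. This proves property 3 and the rest of property 4. ∎
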